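# Rate–Cost Tradeoffs for Triangular LQG Problems with Finite-Rate Upstream Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $N$-player triangular LQG problem, information flows freely down a chain and never flows up. We ask what can be achieved when each player may also send a limited number of bits to its upstream neighbor. Time is discrete, codes have variable length and use shared randomness, and independent copies of the plant may be coded jointly.

For a finite horizon, we give a convex program of polynomial size that bounds the performance of every strategy, linear or not. Each feasible point can be approached by a controller built from $N$ Kalman filters, using at most $\gamma_i+m\log_2(N-1)$ additional bits per period on link $i$. Here $m$ is the number of control inputs, and $\gamma_i$ is the Granger causality from the downstream to the upstream measurements. It vanishes, for example, under state feedback or when the upstream players have no sensors. For two players with $\gamma_1=0$, the program gives the exact rate–cost region. For time-invariant plants under standard conditions, constant gains attain the same gap over an infinite horizon.

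For $N\geq3$, the term $\gamma_i$ cannot be dropped. We exhibit plants whose optimal rate is asymptotically determined by the sum-difference exponents of the arithmetic Kakeya problem.

## Nomenclature

- Superscripts index players and subscripts index time. We write $y^{\uparrow i}=\mathrm{col}\{y^1,\dots,y^i\}$, $y^{\downarrow i}=\mathrm{col}\{y^i,\dots,y^N\}$ and $y_{<t}=(y_1,\dots,y_{t-1})$. A signal without a time index is the whole trajectory.
- $C_{\uparrow i}$ consists of the first $i$ block rows of a matrix $C$.
- Logarithms have base 2. Differential entropy is $h$, discrete entropy is $\mathbb H$, and mutual information is $I(\cdot\,;\cdot)$.
- The span of jointly Gaussian vectors is the linear space generated by their entries.

## I. Introduction

The optimal architecture for a chain of controllers with one-way communication is well understood. Lessard and Lall [2] solved the two-player output feedback problem. Tanaka and Parrilo [1] treated $N$ players, under a nonsingularity assumption. Their controller consists of $N$ state estimators, and they expressed its cost as the centralized cost plus an explicit price of decentralization. Related structural results hold on multitrees [3].

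That price is paid because nothing travels upstream. This paper asks how many upstream bits are needed to recover a given part of it, and whether convexity and the estimator architecture survive.

Consider the plant

$$
x_t=A_tx_{t-1}+B_tu_{t-1}+W_tw_t,\quad y_t=C_tx_t+V_tw_t,\quad z_t=F_tx_t+H_tu_t \tag{1}
$$

for $t=1,\dots,T$, with $x_0=0$, $u_0=0$ and independent standard Gaussian vectors $w_t$. The signals $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$ are divided into $N\ge2$ blocks, some of which may be empty. The matrices $A_t,B_t,C_t$ are lower block triangular. The other matrices are arbitrary.

Let $\eta$ be the output under $u=0$, and let $e_t=\eta_t-\mathbb E[\eta_t\mid\eta_{<t}]$. By triangularity,

$$
y^{\uparrow i}_t-\eta^{\uparrow i}_t\ \text{ is a linear function of }\ u^{\uparrow i}_{<t}. \tag{2}
$$

**Assumption 1.** The covariance of $\eta$ is nonsingular.

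A *strategy* controls $M\geq1$ independent copies of (1), using shared randomness $\omega$ that is independent of the plants. In period $t$, for $i=N-1,\dots,1$ in turn, player $i+1$ sends a binary string $s^i_t$ to player $i$ over link $i$. Player $i$ then knows

$$
(\omega,\ y^{\uparrow i}_{\le t},\ s^i_{\le t}),
$$

where $s^N$ is empty. Both $u^i_t$ and $s^{i-1}_t$ are arbitrary measurable functions of this information, with $u$ square integrable. The string $s^i_t$ must lie in a prefix-free set determined by what player $i$ knows before receiving it. The rates and the cost, per period and per copy, are

$$
R_i=\frac1{MT}\sum_t\mathbb E\,\mathrm{length}(s^i_t),\qquad J=\frac1{MT}\sum_{\text{copies}}\sum_t\mathbb E|z_t|^2 .
$$

**Problem 1.** Find the closure $\mathcal R$ of the set of vectors $(R_1,\dots,R_{N-1},J)$ that are entrywise at least as large as the vector of some strategy.

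Zero rates give the discrete-time version of the problem in [1], and unlimited rates give centralized control.

Rate–cost tradeoffs have been studied extensively for one controller. Following [5], Tanaka, Mohajerin Esfahani and Mitter [6] reduced the minimization of directed information to a semidefinite program. Further work covers operational bounds [7], side information [8], several sensors [9] and nonlinear plants [10]. For several controllers there are results on stabilization [11], on packet-dropping links [12], and on the choice of shared information within partially nested structures [13].

Problem 1 has a difficulty that the one-controller problems lack: the sender also has an actuator. It can steer the state toward values that are cheap to describe, as in Witsenhausen's counterexample [4]. The source to be coded therefore depends on the strategy. We know of no earlier exact rate–cost region for general plants of this kind, even with two players.

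Several ingredients below come from elsewhere. The lower bound uses a discrete-time form of Föllmer's entropy decomposition [14], whose static counterparts appear in [15], [16]. The upper bound uses a dynamic version of Costa's auxiliary variable [17] and the Poisson codes of [18], [19]. Section V adapts a covering argument of Green and Ruzsa [22]. Additive combinatorics is also known to govern the degrees of freedom of interference channels [25].

## II. Summary of the Result

Let $\mathcal S$ be the set of covariance matrices $\Sigma$ of zero-mean Gaussian vectors $(\eta,u)$ in which $\eta$ has its given law and

$$
\mathbb E[u_te_\tau^T]=0\qquad(\tau>t).
$$

Each $\Sigma$ determines $y$ through (2). Put $\mathcal P^i_t=\mathrm{span}(y^{\uparrow i}_{\le t},u^{\uparrow i}_{\le t})$ and $\mathcal P^i=\mathcal P^i_T$. For $i<N$, define

$$
\rho_i(\Sigma)=\frac1T\Big[h(\eta)-\sum_t h(y^{\uparrow i}_t\mid\mathcal P^i_{t-1})-\sum_t h(y^{\downarrow i+1}_t\mid\mathcal P^i,\mathcal P^N_{t-1})\Big]. \tag{3}
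$$

The last term conditions on the entire upstream trajectory and on the past of all signals, including the downstream inputs.

Section III shows that each $\rho_i$ is convex and that the cost is an affine function $J(\Sigma)$. Let $\mathcal C$ be the closure of the convex set

$$
\{(R,J):\ R_i\geq\rho_i(\Sigma)\text{ for all }i\text{ and }J\geq J(\Sigma),\text{ for some }\Sigma\in\mathcal S\}.
$$

Finally, define

$$
\gamma_i=\frac1T\sum_t\big[h(\eta^{\uparrow i}_t\mid\eta^{\uparrow i}_{<t})-h(\eta^{\uparrow i}_t\mid\eta_{<t})\big],\qquad \Delta_i=\gamma_i+m\log(N-1). \tag{4}
$$

The number $\gamma_i$ is Geweke's measure of Granger causality [20]. It quantifies how much the downstream measurements help to predict the upstream ones.

**Theorem 1.** Under Assumption 1,

$$
\mathcal C+(\Delta_1,\dots,\Delta_{N-1},0)\ \subset\ \mathcal R\ \subset\ \mathcal C .
$$

In particular, $\mathcal R=\mathcal C$ if $N=2$ and $\gamma_1=0$.

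We have $\gamma_i=0$ in each of the following cases, whatever the cost:

1. Players $1,\dots,i$ have no sensors.
2. They measure their states exactly, so that $y^{\uparrow i}=x^{\uparrow i}$.
3. The trajectories $\eta^{\uparrow i}$ and $\eta^{\downarrow i+1}$ are independent, as for decoupled agents with independent noises.

The gap then depends only on $m$ and $N$. Taking $N=2$ with $x^1$ and $y^1$ empty gives the exact region for an arbitrary plant with one controller at the sensor and another behind a rate-limited link.

To describe the controllers, call a family of signals $v^1_t,\dots,v^N_t$ a *Gaussian design* if

- $v_t$ is a linear function of $(y_{\le t},v_{<t})$ plus fresh independent Gaussian noise, and
- $u^i_t$ is a subvector of $v^i_t$.

Put $\mathcal F^i_{t-}=\mathrm{span}(y^{\uparrow i}_{\le t},v^{\uparrow i}_{<t})$ and $\mathcal F^i_t=\mathrm{span}(y^{\uparrow i}_{\le t},v^{\uparrow i}_{\le t})$. The *information rate* of link $i$ is

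$$
I_i=\frac1T\sum_tI(\mathcal F^N_{t-};v^{\uparrow i}_t\mid\mathcal F^i_{t-}).
$$

The designs of interest have the form

$$
\begin{aligned}
\bar x^i_t&=(I-L^i_tC_{t,\uparrow i})\,[A_t\ \ B_t]\,v^i_{t-1}+L^i_ty^{\uparrow i}_t,\qquad v_0=0,\\
v_t&=K_t\bar x_t+d_t,\\
v^i_t&=\mathrm{col}\{\hat x^i_t,\hat u^i_t\}\in\mathbb R^{n+m},\qquad u^i_t=\text{block }i\text{ of }\hat u^i_t,
\end{aligned} \tag{5}
$$

where $\bar x_t=\mathrm{col}\{\bar x^1_t,\dots,\bar x^N_t\}\in\mathbb R^{nN}$ and the $d_t$ are independent Gaussian vectors.

**Theorem 2.** Let Assumption 1 hold, let $\Sigma\in\mathcal S$ have finite $\rho_i(\Sigma)$, and let $\epsilon>0$. Some design (5) has cost at most $J(\Sigma)+\epsilon$, satisfies $I_i\le\rho_i(\Sigma)+\Delta_i$ for all $i<N$, and has

$$
\bar x^i_t=\mathbb E[x_t\mid\mathcal F^i_{t-}],\qquad v^i_t=\mathbb E[\mathrm{col}\{x_t,u_t\}\mid\mathcal F^i_t]. \tag{6}
$$

For every $M\geq1$, it is implemented by a strategy with the same cost and with

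$$
R_i\le I_i+\frac iM\big(\log(MI_i+1)+5\big). \tag{7}
$$

Thus the $N$ estimators of [1] remain sufficient, up to the gap $\Delta_i$. For a single plant, (7) adds only a logarithmic overhead.

Over an infinite horizon, rates and cost are defined as upper limits of the averages above.

**Assumption 2.** The data in (1) are constant, $(A,B)$ is stabilizable, and $[F\ H]$ has full column rank. For each $i$, the Kalman filter for $x^{\uparrow i}$ based on $y^{\uparrow i}$ converges to a stable filter with nonsingular innovation covariance.

**Theorem 3.** Let Assumptions 1 and 2 hold, and take the limit $T\to\infty$ in (4). Suppose that an infinite-horizon strategy has finite rates $R_i$ and finite cost $J$. Then for every $\epsilon>0$ there is a design (5), with constant gains and constant covariance of $d_t$, whose cost is at most $J+\epsilon$ and whose information rates are at most $R_i+\Delta_i+\epsilon$. It can be implemented as in (7).

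The last result explains the presence of $\gamma_i$. For distinct integers $\alpha_1,\dots,\alpha_{N-1}$, let

$$
\kappa(\alpha)=\inf\frac{\max_i\mathbb H(\alpha_iX+Y)}{\mathbb H(X)}, \tag{8}
$$

where $(X,Y)$ ranges over finitely supported pairs of integer random variables with $X$ not constant.

**Theorem 4.** For every $N\geq3$ and every such $\alpha$, there are time-varying plants (1) and cost levels, indexed by $\delta\in(0,1)$, with the following properties. The plants have $T=N$, have fixed dimensions, and satisfy Assumption 1. If $R(\delta)$ is the least common link rate at which $\mathcal R$ contains the cost level, then

$$
\lim_{\delta\to0}\frac{TR(\delta)}{\log(1/\delta)}=\kappa(\alpha)\geq\frac12 .
$$

The corresponding rate for $\mathcal C$ stays bounded.

The number $1/\kappa(\alpha)$ is a Katz–Tao sum-difference exponent [21], [23]. Every such exponent with at least two rational slopes has this form after a projective change of variables. The arithmetic Kakeya conjecture [22] is therefore the statement $\sup_\alpha\kappa(\alpha)=1$.

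For four players and $\alpha=(0,1,2)$, the exponent lies between $1.77898$ and $11/6$ [23]. See [24] for recent progress. To our knowledge its value is unknown, and an exact solution of Problem 1 for general four-player plants would determine it.

## III. The Convex Program

### A. Convexity

The set $\mathcal S$ is defined by $\Sigma\succeq0$ and linear equations.

Write $z=z^0+Gu$, where $z^0$ is the response to $u=0$. The residual $z^0-\mathbb E[z^0\mid\eta]$ is independent of $(\eta,u)$ under any strategy or design. The cost is therefore an affine function $J(\Sigma)$ of the second moments of $(\eta,u)$.

For a Gaussian pair $(a,b)$, the conditional covariance of $a$ given $b$ is the largest $\Pi$ such that

$$
\mathrm{cov}(\mathrm{col}\{a,b\})\succeq\mathrm{diag}\{\Pi,0\}.
$$

It is concave and monotone in the joint covariance, and $h(a\mid b)=\frac12\log\det(2\pi e\,\Pi)$. Hence $\rho_i$ is convex. Minimizing $J(\Sigma)$ subject to $\rho_i(\Sigma)\le R_i$ is a log-determinant program with $O(NT)$ matrix inequalities of size at most $T(m+p)$.

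### B. The lower bound

**Proposition 1.** For any strategy, let $\Sigma$ be the second moment matrix of $(\eta,u)$, averaged over the copies. Then $\Sigma\in\mathcal S$, $J=J(\Sigma)$ and $R_i\geq\rho_i(\Sigma)$.

*Proof.* The input $u_t$ is a function of $(\omega,\eta_{\le t})$, so it is independent of $e_\tau$ for $\tau>t$. This gives $\Sigma\in\mathcal S$, and $J=J(\Sigma)$ was shown above.

Fix $i$, and write $a=\eta^{\uparrow i}$, $b=\eta^{\downarrow i+1}$ and $s=s^i$. By (2), the entropies in (3) do not change when $y$ is replaced by $\eta$. Under the Gaussian law $\Sigma$, consider the conditional laws of

$$
a_t\ \text{ given }\ (a_{<t},u^{\uparrow i}_{<t}),\qquad b_t\ \text{ given }\ (a,u^{\uparrow i},b_{<t},u^{\downarrow i+1}_{<t}).
$$

Let $\Pi_t$ and $\Pi'_t$ be their covariances. Add $\epsilon I$ to both, and denote the resulting densities, multiplied over the $M$ copies, by $q_t$ and $q'_t$.

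Fix $\omega$. Player $i$ can simulate all upstream players, so $u^{\uparrow i}_t$ is a function of $(a_{\le t},s_{\le t})$. By running the whole strategy, $u^{\downarrow i+1}_{<t}$ is a function of $(a_{<t},b_{<t})$. Substitute these functions into

$$
q(a,b,s)=\prod_tq_t(a_t\mid\cdots)\,2^{-\mathrm{length}(s_t)}\ \prod_tq'_t(b_t\mid\cdots),
$$

where each $s_t$ ranges over its prefix-free set.

The total mass of $q$ is at most one. To see this, integrate out $b_T,\dots,b_1$, and then remove $s_T,a_T,\dots,s_1,a_1$ using Kraft's inequality.

Given $\omega$, the strings actually sent are a function of $\eta$. If $f$ is the density of the $M$ copies of $\eta$, it follows that $\mathbb E[q(a,b,s)/f(a,b)]\le1$. Jensen's inequality gives

$$
\mathbb E\log q\le -Mh(\eta).
$$

The functions $\log q_t$ and $\log q'_t$ are quadratic in $(\eta,u)$, so their expectations depend only on $\Sigma$. In particular,

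$$
-\mathbb E\log q_t\le\tfrac M2\log\det2\pi e(\Pi_t+\epsilon I),
$$

and likewise for $q'_t$. Therefore

$$
TR_i\geq h(\eta)-\tfrac12\sum_t\big[\log\det2\pi e(\Pi_t+\epsilon I)+\log\det2\pi e(\Pi'_t+\epsilon I)\big].
$$

Let $\epsilon\to0$. ∎

At zero rates the program is exact for every plant. In the notation of the proof,

$$
T\rho_i=\sum_tI(a_t;u^{\uparrow i}_{<t}\mid a_{<t})+\sum_tI(b_t;u^{\uparrow i},u_{<t}\mid a,b_{<t}).
$$

If this vanishes, then $\mathbb E[u^{\uparrow i}_t\mid\eta]$ depends only on $\eta^{\uparrow i}_{\le t}$. When all $\rho_i$ vanish, replacing $u$ by $\mathbb E[u\mid\eta]$ therefore gives a triangular controller, and it does not increase the cost.

## IV. Derivation of Main Result

We turn a feasible covariance into a strategy in three steps.

### A. Step 1: Sending hints

Under $\Sigma$, a downstream input may contain noise that is correlated with *future* upstream inputs. Transmitting each upstream input only when it is due would spend bits on describing this noise. We avoid that expense by sending a suitable hint when the noise is created.

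**Lemma 1.** If $\Sigma\in\mathcal S$ is nonsingular, there is a Gaussian design in which $(\eta,u)$ has covariance $\Sigma$ and $I_i\le\rho_i(\Sigma)+\Delta_i$ for all $i<N$.

*Proof.* Put $\mathcal P_{t-}=\mathrm{span}(y_{\le t},u_{<t})$ and $\nu_t=u_t-\mathbb E[u_t\mid\mathcal P_{t-}]$. By the definition of $\mathcal S$, the $\nu_t$ are independent of each other and of $\eta$. Hence $\Sigma$ is realized by linear feedback with fresh noise $\nu_t$.

For $j<N$, project $u^{\downarrow j+1}_t$ onto $\mathcal P^j+\mathcal P_{t-}$ and write

$$
u^{\downarrow j+1}_t=\mu^j_t+g^j_t+r^j_t .
$$

Here $\mu^j_t$ has entries in $\mathcal P^j$, $g^j_t$ has entries in $\mathcal P_{t-}$, and $r^j_t$ is orthogonal to both spaces. The covariance of $r^j_t$ is nonsingular because $\Sigma$ is.

Let $\theta=N-2$, and let $\xi^j_t$ be fresh independent Gaussian noises with covariances $\theta\,\mathrm{cov}(r^j_t)$. Define the hint

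$$
c^j_t=u^{\downarrow j+1}_t-g^j_t+\xi^j_t=\mu^j_t+r^j_t+\xi^j_t . \tag{9}
$$

Set $v^j_t=\mathrm{col}\{u^j_t,c^j_t\}$ for $j<N$, and $v^N_t=u^N_t$. The first expression in (9) shows that this is a Gaussian design.

Fix $i<N$. Given $\mathcal F^N_{t-}$, the vector $v^{\uparrow i}_t$ is, up to ordering, a translate of

$$
(\nu^{\uparrow i}_t,\ \nu^{\downarrow2}_t+\xi^1_t,\ \dots,\ \nu^{\downarrow i+1}_t+\xi^i_t).
$$

The first and last entries together have entropy at least $h(\nu_t)$. Conditioning the remaining entries on $(\nu_t,\xi^i_t)$ gives

$$
h(v^{\uparrow i}_t\mid\mathcal F^N_{t-})\geq h(\nu_t)+\sum_{j<i}h(\xi^j_t). \tag{10}
$$

Since $\mathcal P^j\subset\mathcal P^i$ for $j\le i$, the second expression in (9) gives

$$
\begin{aligned}
\sum_t\big[h(y^{\uparrow i}_t\mid\mathcal F^i_{t-1})+h(v^{\uparrow i}_t\mid\mathcal F^i_{t-})\big]&=h(y^{\uparrow i},u^{\uparrow i},c^{\uparrow i})\\
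&\le h(y^{\uparrow i},u^{\uparrow i})+\sum_t\sum_{j\le i}h(r^j_t+\xi^j_t).
\end{aligned} \tag{11}
$$

Next expand $h(y,u)$ in two ways, once in time order and once with the upstream trajectory first:

$$
h(\eta)+\sum_th(\nu_t)=h(y^{\uparrow i},u^{\uparrow i})+\sum_t\big[h(y^{\downarrow i+1}_t\mid\mathcal P^i,\mathcal P^N_{t-1})+h(r^i_t)\big]. \tag{12}
$$

We have $TI_i=\sum_t[h(v^{\uparrow i}_t\mid\mathcal F^i_{t-})-h(v^{\uparrow i}_t\mid\mathcal F^N_{t-})]$. Combining this with (3) and (10)–(12) yields

$$
\begin{aligned}
TI_i\le T\rho_i&+\sum_t\big[h(y^{\uparrow i}_t\mid\mathcal P^i_{t-1})-h(y^{\uparrow i}_t\mid\mathcal F^i_{t-1})\big]\\
&+\sum_t\Big[h(r^i_t+\xi^i_t)-h(r^i_t)+\sum_{j<i}\big(h(r^j_t+\xi^j_t)-h(\xi^j_t)\big)\Big].
\end{aligned}
$$

By (2),

$$
h(y^{\uparrow i}_t\mid\mathcal P^i_{t-1})\le h(\eta^{\uparrow i}_t\mid\eta^{\uparrow i}_{<t}),\qquad
h(y^{\uparrow i}_t\mid\mathcal F^i_{t-1})\geq h(y^{\uparrow i}_t\mid\mathcal F^N_{t-1})=h(\eta^{\uparrow i}_t\mid\eta_{<t}).
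$$

So the first sum is at most $T\gamma_i$.

If $N=2$, then $i=1$ and $\xi=0$, so the second sum vanishes. If $N\geq3$, each of its terms is at most

$$
\frac m2\Big[\log(1+\theta)+(i-1)\log\big(1+\tfrac1\theta\big)\Big]\le m\log(N-1).
$$

Here we used $i-1\le\theta$ and $(1+1/\theta)^\theta\le1+\theta$ for integers $\theta\geq1$. ∎

### B. Step 2: State space realization

**Lemma 2.** Every Gaussian design can be replaced by a design (5) that satisfies (6), has the same cost, and has no larger information rates.

*Proof.* In the given design, define $\bar x_t$ and a new signal $v_t$ by (6), using that design's spaces $\mathcal F^i$. The first line of (5) is then the Gaussian measurement update, for suitable $L^i_t$. The third line holds because $u^i_t$ has entries in $\mathcal F^i_t$.

Define $K_t$ and $d_t$ by regressing $v_t$ on $\bar x_t$. The residual $d_t$ is orthogonal to $\bar x_t$. It is also orthogonal to $x_t-\bar x^N_t$, since this error is orthogonal to $\mathcal F^N_t$. Hence $d_t$ is independent of $(x_t,\bar x_t)$.

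Now run (5) with these gains and with fresh noises $d_t$ of the same covariances. In both loops, $(x_t,\bar x_t)$ is the same linear function of $(x_{t-1},v_{t-1},w_t)$. By induction, $(x_t,\bar x_t,v_t)$ has the same law in both. The costs therefore agree.

In the new loop, $v_t$ depends on the past only through $\bar x_t$, and $\bar x^{\uparrow i}_t$ has entries in $\mathcal F^i_{t-}$. The information on link $i$ at time $t$ is thus at most

$$
I(\bar x_t;v^{\uparrow i}_t\mid\bar x^{\uparrow i}_t). \tag{13}
$$

We may evaluate (13) in the old loop. There, $\bar x^j_t-\bar x^i_t$ is orthogonal to $\mathcal F^i_{t-}$ for $j>i$. So $\bar x_t$ is independent of $\mathcal F^i_{t-}$ given $\bar x^{\uparrow i}_t$. It follows that (13) is at most

$$
I(\bar x_t;v^{\uparrow i}_t\mid\mathcal F^i_{t-})\le I(\mathcal F^N_{t-};\mathcal F^i_t\mid\mathcal F^i_{t-}),
$$

which is the old information.

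It remains to prove (6) in the new loop. Suppose that $(x_{t-1},v_{t-1})$ is independent of $\mathcal F^i_{t-1}$ given $v^{\uparrow i}_{t-1}$, and let $j>i$.

By equality of laws, $x_t-\bar x^i_t$ and $\bar x^j_t-\bar x^i_t$ are orthogonal to $(v^{\uparrow i}_{t-1},y^{\uparrow i}_t)$. By the induction hypothesis, they are then orthogonal to $\mathcal F^i_{t-}$. Hence $(x_t,\bar x_t,v_t)$ is independent of $\mathcal F^i_{t-}$ given $\bar x^{\uparrow i}_t$.

Again by equality of laws, $\mathrm{col}\{x_t,u_t\}-v^i_t$ and $v^j_t-v^i_t$ are orthogonal to $(\bar x^{\uparrow i}_t,v^{\uparrow i}_t)$. They are therefore orthogonal to $\mathcal F^i_t$. This gives (6) and the induction hypothesis at time $t$. ∎

### C. Step 3: Coding along the chain

We use the following result of Li and El Gamal [18, Section II]. Let $P$ and $Q$ be equivalent probability measures. Let $(U_k,\tau_k)$ be a Poisson process with intensity $Q\times\mathrm{Leb}_{[0,\infty)}$, listed by increasing $\tau_k$. If $k^*$ minimizes $\tau_k\frac{dQ}{dP}(U_k)$, then $U_{k^*}\sim P$ and

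$$
\mathbb E\log k^*\le D(P\|Q)+e^{-1}\log e+1 .
$$

If $P$ and $Q$ are random and $\mathbb ED(P\|Q)=\bar D$, a fixed prefix-free code describes $k^*$ with expected length at most $\bar D+\log(\bar D+1)+5$.

**Lemma 3.** For every $M$, a Gaussian design with finite information rates is simulated exactly by a strategy satisfying (7).

*Proof.* In period $t$, player $N$ samples $v^1_t,\dots,v^N_t$ in this order, for all copies together. The last layer is drawn locally.

Consider a layer $j<N$. Let $P$ be its law given $(\mathcal F^N_{t-},v^{\uparrow j-1}_t)$. For $j\le i<N$, let $Q_i$ be its law given $(\mathcal F^i_{t-},v^{\uparrow j-1}_t)$. These laws are Gaussian and $D(P\|Q_i)<\infty$, so they are all equivalent.

A fresh part of $\omega$ generates a Poisson process with intensity $Q_j\times\mathrm{Leb}$, which players $j,\dots,N$ can all compute. Player $N$ selects $v^j_t$ by the rule above.

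For link $i\geq j$, replace $\tau_k$ by $\tau_k\frac{dQ_j}{dQ_i}(U_k)$. By the mapping theorem, the result is a Poisson process with intensity $Q_i\times\mathrm{Leb}$. The selection rule for this process picks the same point. Player $i+1$ knows that point and sends its rank in the new order, from which player $i$ recovers it.

Link $i$ carries $i$ such ranks in each period. By the chain rule, their expected divergences add up to $M\,I(\mathcal F^N_{t-};v^{\uparrow i}_t\mid\mathcal F^i_{t-})$. Summing the length bounds and using concavity of the logarithm gives (7). ∎

### D. Proof of Theorems 1 and 2

Proposition 1 gives $\mathcal R\subset\mathcal C$.

Given $\Sigma\in\mathcal S$, add a small positive multiple of the identity to its $u$ block. The result lies in $\mathcal S$ and is nonsingular. Its cost changes by an arbitrarily small amount. No $\rho_i$ increases, because conditional covariances are monotone.

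Lemmas 1–3 now prove Theorem 2. Letting $M\to\infty$ in (7) proves the remaining inclusion in Theorem 1. ∎

Theorem 3 is proved in the Appendix.

## V. Granger Causality and the Kakeya Problem

This section proves Theorem 4. Let $T=N$. Subsystem 1 holds a constant state $x^1\sim\mathcal N(0,1)$, and subsystem $N$ stores the first input $u^N_1$. All inputs and measurements are scalar, with

$$
y^i_t=\mathbf 1\{t=N+1-i\}\,x^1+\delta w^i_t
$$

for independent standard Gaussian noises $w^i_t$. The cost is

$$
TJ=\sum_{i<N}\mathbb E\big(u^i_{N-i}-\alpha_ix^1-u^N_1\big)^2 .
$$

This is a plant of the form (1), and it satisfies Assumption 1. Each player $i<N$ must act one period before it sees $x^1$. The cost level is $TJ=\beta\delta^2$, where $\beta=\sum_i(3\alpha_i^2+1)$. Implied constants below depend only on $\alpha$.

Any two of the variables $Z_i=\alpha_iX+Y$ determine $X$. Hence $\kappa\geq\frac12$.

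### A. Lower bound

We first extend the inequality $\max_i\mathbb H(Z_i)\geq\kappa\,\mathbb H(X)$ to conditional entropies.

Consider the set of vectors $(\mathbb H(X),\mathbb H(Z_1),\dots,\mathbb H(Z_{N-1}))$ arising in (8). Finitely supported pairs with values in $\mathbb Z^k$ give the same set, because some homomorphism $\mathbb Z^k\to\mathbb Z$ is injective on any given finite set. Taking independent products shows that the set is closed under addition.

The closure of its positive multiples is therefore a convex cone, and the inequality holds on this cone. By truncation, the cone contains the vectors of countably supported pairs with finite entropies. By convexity, it also contains their conditional versions.

Take a strategy on $M$ copies with $TJ\le2\beta\delta^2$ and all rates at most $R$. Let $X,Y\in\mathbb Z^M$ be the entrywise roundings of $x^1/\delta$ and $u^N_1/\delta$. Let $\Omega$ consist of $\omega$ and all measurement noises. Then

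$$
\mathbb H(X\mid\Omega)\geq M\log(1/\delta)-O(M).
$$

Up to time $N-i$, the measurements available to player $i$ are pure noise. So $u^i_{N-i}$ is a function of $\Omega$ and of strings whose entropy given $\Omega$ is at most $MTR$.

The integer vector $Z_i-\mathrm{round}(u^i_{N-i}/\delta)$ has second moment $O(M)$, and hence entropy $O(M)$. Thus $\mathbb H(Z_i\mid\Omega)\le MTR+O(M)$ for every $i$. The conditional inequality gives

$$
TR\geq\kappa\log(1/\delta)-O(1).
$$

### B. Upper bound

Fix a pair $(X,Y)$ in (8). By continuity we may assume that its probabilities are rational. Choose a prime $q\in[1/\delta,2/\delta]$.

Let $k$ be the least multiple of the common denominator for which at least $q$ sequences in $\mathbb Z^k$ have the law of $X$ as their empirical law. By the usual estimates for type classes,

$$
k\,\mathbb H(X)=(1+o(1))\log q .
$$

Select $q$ such sequences $\mathbf x$. Pair each with a sequence $\mathbf y$ so that the joint empirical law is that of $(X,Y)$. Then $\alpha_i\mathbf x+\mathbf y$ takes at most $2^{k\mathbb H(Z_i)}$ values.

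Let $\phi:\mathbb Z^k\to\mathbb Z/q$ be a uniformly random homomorphism. For large $q$, two distinct selected sequences collide with probability $1/q$. So some $\phi$ has fewer than $2q$ ordered pairs with equal images. By Cauchy–Schwarz, the images then fill at least half of $\mathbb Z/q$.

By averaging, a translate of this image covers at least half of any given subset of $\mathbb Z/q$. Hence at most $\log q+1$ translates cover $\mathbb Z/q$.

For each integer $l$, write $l\equiv\phi(\mathbf x)+\sigma$, with $\sigma$ one of these shifts. Define $f(l)\in\{0,\dots,q-1\}$ by $f(l)\equiv\phi(\mathbf y)$. Then

$$
\alpha_il+f(l)\equiv\phi(\alpha_i\mathbf x+\mathbf y)+\alpha_i\sigma\pmod q,
$$

so the left side takes at most $(\log q+1)2^{k\mathbb H(Z_i)}$ residues.

The strategy uses a single copy of the plant.

1. At time 1, player $N$ computes $l=\mathrm{round}(y^N_1/\delta)$ and applies $u^N_1=\delta f(l)$.
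2. At time $N-i$, link $i$ carries $\alpha_il+f(l)$, and player $i$ applies $\delta$ times this integer.
3. At time $N+1-i$, link $i$ carries $l-\mathrm{round}(y^i_{N+1-i}/\delta)$. Player $i$ thereby learns $l$ in time to serve player $i-1$.

The cost satisfies $TJ\le\sum_i\frac94\alpha_i^2\delta^2\le\beta\delta^2$.

In item 2, the integer is sent as a residue modulo $q$ and a quotient. The quotient, like the integer in item 3, has bounded second moment and needs $O(1)$ bits. Therefore

$$
TR_i\le k\,\mathbb H(Z_i)+\log(\log q+1)+O(1).
$$

Divide by $\log(1/\delta)$, let $\delta\to0$, and take the infimum over $(X,Y)$. This proves the limit in Theorem 4.

### C. Value of the convex program

Let $u^N_1=\nu$ and $u^i_{N-i}=\alpha_iy^N_1+\nu+\delta\nu^i$, where $\nu,\nu^1,\dots,\nu^{N-1}$ are independent standard Gaussians. Set all other inputs to zero. This defines $\Sigma\in\mathcal S$ with $TJ(\Sigma)\le\beta\delta^2$.

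We have $h(\eta)=(N^2-1)\log\delta+O(1)$. Each measurement has its own noise. Only $w^N_1$ enters any other signal, and it does so at bounded signal-to-noise ratio. Hence every conditional covariance in (3) is at least a constant times $\delta^2I$.

Moreover, $\mathcal P^i_{N-i}$ depends on $x^1$ only through $u^i_{N-i}$, in which $x^1$ is masked by $\nu$. So $y^i_{N+1-i}$ has conditional variance bounded below by a constant, even given the other entries of $y^{\uparrow i}_{N+1-i}$.

The entropies subtracted in (3) therefore add up to at least $(N^2-1)\log\delta-O(1)$. Hence $\rho_i(\Sigma)=O(1)$, which completes the proof of Theorem 4. ∎

## VI. Conclusion and Future Work

A convex program determines the finite-horizon rate–cost region of a triangular plant to within $\gamma_i+m\log(N-1)$ bits per period on link $i$, and $N$ Kalman filters attain this accuracy. The answer is exact for two players when the downstream measurements do not help to predict the upstream ones. When they do help, the general problem contains the arithmetic Kakeya problem.

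Three questions remain open here. We do not know whether the program is exact for $N=2$ and $\gamma_1>0$, or whether the logarithmic growth in $N$ is necessary. We also have no finite-dimensional convex program for the constant gains of Theorem 3.

## Appendix: Proof of Theorem 3

### A. A stationary limit

Let $\tilde x_t$ be the error of the centralized Kalman filter. It does not depend on the strategy, and it is independent of $(y_{\le t},u_{\le t})$.

Since $[F\ H]$ has full column rank, the expected energy of $(x,y,u,w,\tilde x)$ up to time $T$ is $O(T)$. By averaging, we can choose horizons $T_k\geq k^2$ such that the energy in the last $k$ periods is $O(k)=o(T_k)$. Pass to a subsequence along which all lagged second moments, averaged over time and copies, converge.

The limits define a stationary Gaussian process satisfying (1). In this process, $w_t$ is white and independent of the past. The error $\tilde x_t$ obeys the stable steady-state error recursion and is orthogonal to $(y_{\le t},u_{\le t})$. So the steady-state filter computes $\mathbb E[x_t\mid\mathcal P_{t-}]$, and the error in predicting $y_t$ from $\mathcal P^N_{t-1}$ is the steady-state innovation $e_t$. From now on, spans are closed and time ranges over $\mathbb Z$.

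Define

$$
\bar\rho_i=h(e_t)-h(y^{\uparrow i}_t\mid\mathcal P^i_{t-1})-h(y^{\downarrow i+1}_t\mid\mathcal P^i,\mathcal P^N_{t-1}).
$$

Apply the argument of Proposition 1 on the horizon $T_k$. For the means of $q_t$ and $q'_t$, use the stationary predictors based on a fixed finite window, setting signals outside the horizon to zero. For the covariances, use their error covariances plus $\epsilon I$. By (2), predictors of $y$ translate into admissible predictors of $\eta$. The boundary terms are $o(T_k)$.

Let $k\to\infty$, then enlarge the window, and finally let $\epsilon\to0$. This gives $R_i\geq\bar\rho_i$.

### B. Stationary hints

Choose $K_0$ with $A+BK_0$ stable. Add to $(x,y,u)$ an independent stationary solution of

$$
x'_t=Ax'_{t-1}+Bu'_{t-1},\qquad y'_t=Cx'_t,\qquad u'_t=K_0x'_t+\nu'_t,
$$

where $\nu'$ is white with small nonsingular covariance. This preserves the properties above and changes the cost by an arbitrarily small amount. It does not increase $\bar\rho_i$, and it makes the covariance of $\nu_t$ nonsingular.

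The entropy rate of $(y,u)$ is now finite and equals $h(e_t)+h(\nu_t)$. For a stationary Gaussian pair $(a,b)$ with finite entropy rate $\bar h$,

$$
\bar h(a,b)=\bar h(a)+h(b_t\mid a,b_{<t}).
$$

This is the Kolmogorov–Szegő formula applied to a Schur complement of the spectral density. It gives the per-period versions of (11) and (12). In particular, $\mathrm{cov}(r^j_t)$ is nonsingular.

The sum $\mathcal P^j+\mathcal P_{t-}$ need not be closed. We therefore choose $\mu^j_0$ and $g^j_0$ to approximate the projection at time 0, and shift them in time. The resulting error in (11) is arbitrarily small.

Running the stable filter for $x^{\uparrow i}$ shows that $h(y^{\uparrow i}_t\mid\mathcal P^i_{t-1})$ is at most the entropy of that filter's innovation. The rest of the proof of Lemma 1 is unchanged. It gives a stationary design with $I_i\le\bar\rho_i+\Delta_i+\epsilon$.

### C. Constant gains

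Applied to this design, the construction in Lemma 2 gives constant gains, a constant covariance for $d_t$, and an invariant law for $(x_t,\bar x_t,v_t)$. Under that law, (13) is at most the stationary information rate.

Start this linear loop from rest. Its covariance is then bounded by the invariant covariance at every time. The cost is monotone in this covariance. So is (13), since it is monotone in $\mathrm{cov}(\bar x_t\mid\bar x^{\uparrow i}_t)$. Both bounds therefore hold in every period, and Lemma 3 supplies the implementation. ∎
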